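# Density deconvolution in a two-level model with unknown error density and an unknown number of replicates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We observe two samples from one target distribution, contaminated by additive errors of one unknown distribution. The first consists of single measurements and the second of averages of $m$ measurements, where $m\ge2$ is unknown. For bounded, non-degenerate errors we prove that two values of $m$ can generate the same data distribution if and only if they are powers of the same integer. No condition on the target is needed. The statement fails for unbounded errors, even with doubly exponential tails. Suppose further that the errors are centred, with a known bound and a variance bounded below, that the target has a bounded second moment, and that $m$ is not a perfect power. Then we recover $m$ from $n$ observations per sample whenever $m\le(\log n)^\gamma$, for some $\gamma>0$. A polylogarithmic restriction is unavoidable. In the same range, Sobolev-smooth target densities are estimated at a rate that is optimal up to a power of $\log\log n$.

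**AMS 2000 subject classifications:** Primary 62G07; secondary 60E10, 30D15.

**Keywords and phrases:** Averaged data, identifiability, measurement errors, minimax convergence rates, multiplicative independence, zeros of characteristic functions.

## 1. Introduction, model and applications

Classical density deconvolution assumes a known error distribution (Carroll and Hall (1988), Fan (1991)). This knowledge can be replaced by a sample of errors (Neumann (1997), Johannes (2009)) or by individually recorded replicates (Li and Vuong (1998), Delaigle et al. (2008), Capitao-Miniconi et al. (2024)). It can also be weakened by restricting the target (Butucea and Matias (2005), Meister (2007)).

Meister, Stadtmüller and Wagner (2010), henceforth MSW, use heteroscedasticity instead. Their data are

$$Y_j=X_j+\varepsilon_j,\qquad Y_j'=X_j'+\sigma\sum_{k=1}^m\varepsilon'_{j,k},\qquad j=1,\dots,n. \tag{1.1}$$

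All variables on the right are independent. The $X$'s have an unknown law $P$ and the errors have an unknown law $Q$. The *design* $(m,\sigma)$ satisfies $m\in\mathbb N$, $0<\sigma<1$ and $m\sigma\le1$. The main case is the *averaging design* $\sigma=1/m$; see also Linton and Whang (2002) on aggregated data.

MSW take the design as known, and they show by a normal example that an unknown $\sigma$ need not be identifiable. For centred $\beta$-smooth targets with Gaussian-type tails and a wide class of errors, they obtain the rate $(\log\log n/\log n)^\beta$.

A laboratory that reports only averages may also omit how many readings were averaged. We therefore ask: **do the data determine $m$?**

In general they do not. Let $\bar\varepsilon_k$ denote an average of $k$ independent errors, and let all summands be independent. The target $W+\bar\varepsilon_2$ with error $\varepsilon$ and $m=4$ gives the same data as the target $W$ with error $\varepsilon+\bar\varepsilon_2$ and $m=2$.

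Our main result is that, for bounded errors, such arithmetic coincidences are the only obstruction. Duplicates can be mistaken for quadruplicates, but never for triplicates. This rigidity is special to averaging, since any two designs with $m\sigma<1$ can be confused. We also prove a quantitative version, which yields estimators of $m$ and of the target density, and we give lower bounds for both problems. We know of no earlier result on model (1.1) with unknown $m$.

The dichotomy resembles the theorem of Cobham (1969) on automatic sets and its analogues for functional equations (Adamczewski and Bell (2017), Schäfke and Singer (2019)). The study of zeros under two independent dilations appears in de Shalit (2021). Those results concern algebraic structure and are not used here. Our proof combines a bound on the multiplicities of the zeros of a characteristic function with the argument of Nash-Williams (1959) for the recurrence of $\mathbb Z^2$.

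Section 2 treats identifiability and defines the estimators. Section 3 states the upper and lower bounds, and Section 4 contains the proofs. The results are theoretical, and we report no simulations.

## 2. Methodology

### 2.1. Identifiability

We write $Q^{ft}$ for the characteristic function of $Q$. An error law is *admissible* if it is compactly supported, centred and non-degenerate. For averaging designs, centring only fixes a shift between target and error.

Two different designs $(m,\sigma)$ and $(m',\sigma')$ are *confusable* if they give the same distribution of the data for some targets $P,\tilde P$ and some admissible errors $Q,\tilde Q$.

**Theorem 2.1.** *Two different designs are confusable if and only if*

1. *$m\sigma<1$ and $m'\sigma'<1$, or*
2. *$m\sigma=m'\sigma'=1$, and $m$ and $m'$ are powers of the same integer.*

*In both cases $P\ne\tilde P$ necessarily, and all four laws can be chosen with compactly supported $C^\infty$ densities. Given the design, the distribution of the data determines $P$ and the admissible law $Q$.*

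Every integer $m\ge2$ is a power of a unique integer $b(m)$ that is not itself a perfect power. The relation $b(m)\ne b(m')$ holds exactly when the numbers $m^i m'^j$, $(i,j)\in\mathbb Z^2$, are all distinct.

Thus averaged data with admissible errors always identify $b(m)$. If $m$ is known to lie in the set $\{2,3,5,6,7,10,\dots\}$ of non-powers, they identify $m$, $P$ and $Q$. Boundedness cannot be replaced by any of the usual tail conditions.

**Proposition 2.2.** *Any two averaging designs give the same data distribution for suitable targets and suitable centred, non-degenerate errors satisfying $\Pr(|\varepsilon|>x)\le C\exp(-e^{cx})$ for all $x>0$, with some $C,c>0$.*

Both statements rest on a reformulation. Let $AQ$ be the law of $\sigma(\varepsilon_1+\dots+\varepsilon_m)$ for independent $\varepsilon_k\sim Q$. Define $B$ in the same way from $(m',\sigma')$. The data distributions agree if and only if
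$$P*Q=\tilde P*\tilde Q\quad\text{and}\quad P*AQ=\tilde P*B\tilde Q .$$
Cross-multiply the characteristic functions and cancel $P^{ft}\tilde P^{ft}$ near the origin. For bounded errors the remaining functions are entire, so

$$Q*B\tilde Q=\tilde Q*AQ. \tag{2.1}$$

Conversely, any solution of (2.1), bounded or not, gives equal data distributions with

$$P=W*B\tilde Q,\qquad \tilde P=W*AQ, \tag{2.2}$$

where $W$ is an arbitrary law.

### 2.2. Estimation

From here to the end of Section 3 we take $\sigma=1/m$ and assume that a bound on the errors is known. We normalize it to $1$. Let $\mathcal G$ be the set of centred laws on $[-1,1]$, and let $\mathcal G_v$ be the subset with variance at least $v>0$. For $\beta>0$, let $\mathcal F$ be the class of densities $f$ with

$$\int x^2f(x)\,dx\le C_1,\qquad \int|f^{ft}(t)|^2(1+t^2)^\beta\,dt\le C_1 .$$

For large $C_1$ it contains the target class of MSW.

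Let $\Psi_1,\Psi_2$ be the characteristic functions of $Y_1,Y_1'$, and let $\hat\Psi_1,\hat\Psi_2$ be their empirical versions. We write $\|\cdot\|_T$ for the norm of $L_2[0,T]$. The model implies $\Psi_1(t)Q^{ft}(t/m)^m=\Psi_2(t)Q^{ft}(t)$, which suggests the contrast

$$\Gamma_n(l,G)=\big\|\hat\Psi_1\,G^{ft}(\cdot/l)^l-\hat\Psi_2\,G^{ft}\big\|_{1},\qquad l\in\{2,\dots,n\},\ G\in\mathcal G .$$

Here $\|\cdot\|_1$ is the case $T=1$ of this notation.

Let $\hat m$ be the *smallest* $l$ such that $\Gamma_n(l,G)<n^{-1/4}$ for some $G$, and let $\hat Q$ be such a $G$. Taking the first one in a fixed dense sequence in $\mathcal G$ makes the choice measurable. If no pair qualifies, put $\hat m=2$ and $\hat Q=\delta_0$.

Let $\hat\Psi_X(t)$ be the projection of $\hat\Psi_1(t)/\hat Q^{ft}(t)$ onto the closed unit disc, with the value $0$ where the denominator vanishes. The density estimator is

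$$\hat f(x)=\frac1{2\pi}\int_{-R}^{R}e^{-itx}\hat\Psi_X(t)\,dt. \tag{2.3}$$

No prior upper bound on $m$ is used. We make no claim that the search over $G$ is computationally efficient.

## 3. Asymptotic properties

### 3.1. Convergence rates – upper bounds

**Theorem 3.1.** *There are $\gamma>0$ and $n_0$, depending only on $v$ and $C_1$, with the following property. If $n\ge n_0$, $2\le m\le(\log n)^\gamma$, $Q\in\mathcal G_v$ and $EX_1^2\le C_1$, then*

$$\Pr\big(\hat m\le m\ \text{ and }\ b(\hat m)=b(m)\big)\ge1-\exp(-\sqrt n/16).$$

*In particular, if $m$ is not a perfect power, then $\hat m=m$ with at least this probability.*

**Theorem 3.2.** *Let $\mathcal M_n$ be the set of integers in $[2,(\log n)^\gamma]$ that are not perfect powers. Select $R=c_R\log n/(\log\log n)^2$, where $c_R>0$ is sufficiently small, depending only on $\beta$. Then*

$$\sup_{m\in\mathcal M_n}\ \sup_{f\in\mathcal F,\ Q\in\mathcal G_v}E\|\hat f-f\|_{L_2}^2=O\big((\log n)^{-2\beta}(\log\log n)^{4\beta}\big).$$

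Up to iterated logarithms, this is the square of the rate of MSW, although $m$ is unknown and the target may have heavy tails. The gain comes from the boundedness of the errors, which MSW do not assume.

### 3.2. Convergence rates – lower bounds

The polylogarithmic range in Theorem 3.1 cannot be avoided, and its exponent must tend to zero with $v$.

**Theorem 3.3.** *Let $K\in\mathbb N$ and $v\le1/(12K^2)$, and let $C_1$ be large enough. If $m,m'\ge2$ and $\min(m,m')^K\ge16\log n$, then there are $f,\tilde f\in\mathcal F$ and $Q,\tilde Q\in\mathcal G_v$ such that the data distributions under $(m,f,Q)$ and $(m',\tilde f,\tilde Q)$ have total variation distance at most $C/n$. Here $C$ is an absolute constant.*

For fixed $v\le1/12$ and non-powers $m$, the sample size needed to recover $m$ therefore lies between $\exp(cm)$ and $\exp(m^{C})$. The next theorem shows that not knowing $m$ and $Q$ costs at most a power of $\log\log n$ in the minimax rate.

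**Theorem 3.4.** *Fix $m\ge2$ and $v\le1/12$, and let $C_1$ be large enough. For each large $n$ there is $Q_n\in\mathcal G_v$ such that every estimator $\check f$, even one that uses $m$ and $Q_n$, satisfies*

$$\sup_{f\in\mathcal F}E\|\check f-f\|_{L_2}^2\ge c\,(\log n)^{-2\beta}(\log\log n)^{2\beta}$$

*under the error law $Q_n$. The constant $c>0$ does not depend on $n$.*

We have not determined the best exponent $\gamma$, nor the exact power of $\log\log n$.

## 4. Proofs

Zeros are always counted with multiplicity.

**Lemma 4.1.** *Let $\phi$ be the characteristic function of a law on $[-2,2]$.*

*(a) It has at most $6r$ zeros in $|z|\le r$.*

*(b) If the variance is at least $v>0$, it has a zero $z_0$ with $1/6\le|z_0|\le12/v$.*

*(c) Let $R\ge1\ge\theta>0$. If $|z|\le R$ and $z$ has distance at least $\theta$ from all zeros, then $|\phi(z)|\ge e^{-16R}(\theta/2R)^{12R}$.*

*Proof.* We have $\phi(0)=1$ and $|\phi(z)|\le e^{2|z|}$. Jensen's formula on the circle of radius $er$ gives (a).

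By Hadamard's factorization, the variance equals $\sum z^{-2}$, summed over the zeros. If $z_0$ is a zero of least modulus, (a) gives $|z_0|\ge1/6$ and $v\le\int_{|z_0|}^\infty12r^{-2}\,dr$. This proves (b).

For (c), write $\phi=\Pi g$, where $\Pi(z)=\prod(1-z/w)$ runs over the at most $12R$ zeros $w$ with $|w|\le2R$. On $|z|=4R$ we have $|\Pi|\ge1$, so $|g|\le e^{8R}$ inside. Harnack's inequality for $8R-\log|g|$ on $|z|<2R$ gives $|g|\ge e^{-16R}$ on $|z|\le R$. At the given point, each factor of $\Pi$ has modulus at least $\theta/2R$. ∎

For real zeros, square-summability conditions like the following belong to the theory of Beurling and Malliavin (1967). We need a uniform version for clusters of complex zeros, and we prove it directly. Put $\kappa=1/200$.

**Lemma 4.2.** *Let $\phi$ be the characteristic function of a law on $[-1,1]$. Take finitely many disjoint groups of zeros of $\phi$, each of diameter at most $\kappa$. If group $k$ has $N_k$ members and contains $w_k$, then*

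$$\sum_kN_k^2/|w_k|^2\le C_0,$$

*where $C_0$ is an absolute constant.*

*Proof.* The function $g(z)=e^{iz}\phi(z)$ is bounded by $1$ in the upper half-plane, and $g(iy)\ge e^{-2y}$ for $y>0$. The canonical factorization of bounded analytic functions (Garnett (1981), Chapter II) gives

$$2y\ge-\log g(iy)\ge\frac y\pi\int\frac{-\log|\phi(t)|}{t^2+y^2}\,dt+\sum_{\phi(z)=0,\ \operatorname{Im}z>0}\log\Big|\frac{iy-\bar z}{iy-z}\Big| .$$

Divide by $y$, let $y\downarrow0$ and apply Fatou's lemma. Treating the lower half-plane in the same way, we obtain

$$\int\frac{-\log|\phi(t)|}{t^2}\,dt\le2\pi,\qquad\sum_{\phi(z)=0}\frac{|\operatorname{Im}z|}{|z|^2}\le2. \tag{4.1}$$

First consider the groups with $|\operatorname{Im}w_k|\ge2\kappa N_k$. Their members satisfy $|\operatorname{Im}z|\ge\kappa N_k$ and $|z|\le2|w_k|$. By (4.1), these groups contribute at most $8/\kappa$.

For the other groups, put $x_k=\operatorname{Re}w_k$ and $I_k=[x_k-\kappa N_k,\,x_k+\kappa N_k]$. Go through these intervals in order of decreasing length, and select each one that is disjoint from those already selected. Assign a selected group to itself. Assign any other group $k$ to a selected $l$ with $N_l\ge N_k$ and $I_k\cap I_l\ne\emptyset$.

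Fix a selected $l$, and let $S\ge N_l$ be the total number of zeros in the groups assigned to it. All of them lie within $5\kappa N_l$ of $x_l$. We have $|\phi^{(S)}(z)|\le e^{|\operatorname{Im}z|}$. The Hermite–Genocchi formula for the remainder of interpolation at these zeros gives, for real $t$ with $|t-x_l|\le10\kappa N_l$,

$$|\phi(t)|\le e^{5\kappa N_l}\frac{(15\kappa N_l)^S}{S!}\le\big(15\kappa e^{1+5\kappa}\big)^S\le e^{-S}.$$

Since $\phi(0)=1$, it follows that $|x_l|>10\kappa N_l$. Hence $|w_k|\ge|x_l|/2$ for the assigned groups, and $|t|\le2|x_l|$ on $I_l$. Therefore

$$\sum_{k\text{ assigned to }l}\frac{N_k^2}{|w_k|^2}\le\frac{4N_lS}{x_l^2}\le\frac8\kappa\int_{I_l}\frac{-\log|\phi(t)|}{t^2}\,dt .$$

The selected intervals are disjoint, so (4.1) completes the proof. ∎

**Lemma 4.3.** *Let $d,\tilde d$ be non-negative functions on $\{-L,\dots,L\}^2$ such that*

$$d(i,j)+\tilde d(i,j-1)=\tilde d(i,j)+d(i-1,j),\qquad -L<i,j\le L. \tag{4.2}$$

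*Then $\sum(d^2+\tilde d^2)\ge\frac14d(0,0)^2\log L$.*

*Proof.* Give the edge from $(i,j-1)$ to $(i,j)$ the weight $d(i,j)$. Give the edge from $(i-1,j)$ to $(i,j)$ the weight $\tilde d(i,j)$. By (4.2), the two routes across a unit square have equal weight. So all up-right paths with the same endpoints have the same total weight.

For $1\le l\le L$, some up-right path from $(-l,-l)$ to $(l,l)$ uses the edge of weight $d(0,0)$. Hence the path through the corner $(l,-l)$ has weight at least $d(0,0)$. It has $4l$ edges, so its squared weights sum to at least $d(0,0)^2/(4l)$. These paths are edge-disjoint for different $l$, and we sum over $l$. ∎

**Proof of Theorem 2.1.** Write $\phi=Q^{ft}$ and $\tilde\phi=\tilde Q^{ft}$.

*Necessity.* Suppose that (2.1) holds. Let $w,\tilde w>0$ be the diameters of the supports of $Q,\tilde Q$. Diameters add under convolution, so
$$w(1-m\sigma)=\tilde w(1-m'\sigma').$$
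Hence either condition 1 holds or both designs are averaging designs.

In the latter case, rescale both errors by a common factor into $[-1,1]$. Equation (2.1) says that $F=\tilde F$, where

$$F(z)=\phi(z)\,\tilde\phi(z/m')^{m'},\qquad\tilde F(z)=\tilde\phi(z)\,\phi(z/m)^m. \tag{4.3}$$

Assume that $b(m)\ne b(m')$. By Lemma 4.1(b), $\phi$ has a zero $z_0$. The points $z_{ij}=z_0m^im'^j$ are distinct. Let $N(i,j)$ and $\tilde N(i,j)$ be the orders of vanishing of $\phi$ and $\tilde\phi$ at $z_{ij}$. Comparing the orders of $F$ and $\tilde F$ gives

$$N(i,j)+m'\tilde N(i,j-1)=\tilde N(i,j)+mN(i-1,j). \tag{4.4}$$

Dividing by $|z_{ij}|$ yields (4.2) for $d=N/|z_{ij}|$ and $\tilde d=\tilde N/|z_{ij}|$, with $d(0,0)\ge1/|z_0|$. Lemmas 4.2 and 4.3 now give $\log L\le8C_0|z_0|^2$ for every $L$. This is a contradiction, so $b(m)=b(m')$.

*Sufficiency.* Let $H$ be an admissible law. Since $m\sigma^2<1$ and $m'\sigma'^2<1$, the infinite convolutions

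$$Q=H*AH*A^2H*\cdots,\qquad\tilde Q=H*BH*B^2H*\cdots \tag{4.5}$$

converge for any two designs. They satisfy $Q=H*AQ$ and $\tilde Q=H*B\tilde Q$, so both sides of (2.1) equal $H*AQ*B\tilde Q$. Under condition 1 they are compactly supported.

Under condition 2, write $m=b^p$ and $m'=b^q$. Let $U$ denote averaging over $b$ copies, so that $A=U^p$ and $B=U^q$. Put

$$Q=H*UH*\dots*U^{q-1}H,\qquad\tilde Q=H*UH*\dots*U^{p-1}H .$$

Both sides of (2.1) equal $H*UH*\dots*U^{p+q-1}H$. In either case, choosing $H$ and $W$ in (2.2) with compactly supported $C^\infty$ densities gives the stated regularity.

*Remaining claims.* If the data distributions agree and $P=\tilde P$, then $Q=\tilde Q$ and $AQ=BQ$. Comparing diameters and variances gives $m\sigma=m'\sigma'$ and $m\sigma^2=m'\sigma'^2$, so the designs coincide.

Finally, suppose the designs coincide. Near the origin, $\chi=\log\phi-\log\tilde\phi$ satisfies $\chi(t)=m\chi(\sigma t)$ and $\chi(t)=O(t^2)$. Iteration gives $\chi=0$, hence $Q=\tilde Q$. The zeros of $\phi$ are isolated, so $P=\tilde P$. ∎

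**Proof of Proposition 2.2.** Use (4.5) and (2.2) with an admissible $H$ on $[-a,a]$. A variable $\varepsilon\sim Q$ is a sum of independent averages of $1,m,m^2,\dots$ variables with law $H$. The first $K$ averages have a sum bounded by $Ka$. By Hoeffding's inequality, the remainder $\rho_K$ satisfies

$$\Pr(|\rho_K|>x)\le2\exp\big(-x^2m^K/(4a^2)\big). \tag{4.6}$$

Thus $\Pr(|\varepsilon|>(K+1)a)\le2\exp(-m^K/4)$ for all $K$. The same holds for $\tilde Q$, with $m'$ in place of $m$. ∎

The next lemma is a standard polynomial extrapolation bound. Arguments of this kind are used in deconvolution by Meister (2007) and Gassiat et al. (2022).

**Lemma 4.4.** *For $T\in(0,1]$ there are $c_T>0$ and $k_T$ with the following property. Let $u$ be the difference of the characteristic functions of two laws on $[-2,2]$. If $k\ge k_T$ is an integer and $\|u\|_T\le k^{-k}$, then $|u(z)|\le2^{-k}$ for all complex $|z|\le c_Tk$.*

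*Proof.* The $r$-th Taylor coefficient of $u$ has modulus at most $2(2e/r)^r$ for $r\ge1$. Let $p$ be the Taylor polynomial of degree $k-1$. Then
$$|u(z)-p(z)|\le4(2e|z|/k)^k\qquad\text{for }|z|\le k/(4e),$$
and so $\|p\|_T\le5(2e/k)^k$.

Expand $p$ in the Legendre polynomials of $[0,T]$. The standard Legendre polynomial of degree $r$ is bounded by $(2|w|+1)^r$ at $w\in\mathbb C$. This gives $|p(z)|\le(14R/T)^k\|p\|_T$ for $|z|\le R$ and $R\ge1$. With $R=c_Tk$ and $c_T=T/(112e)$, we obtain $|u(z)|\le9\cdot4^{-k}\le2^{-k}$ for large $k$. ∎

**Proposition 4.5.** *Let $\phi,\tilde\phi$ be characteristic functions of laws on $[-1,1]$, the first with variance at least $v$. Let $b(m)\ne b(m')$, $M=\max(m,m')$ and $T\in(0,1]$. Then the functions (4.3) satisfy*

$$\|F-\tilde F\|_T>\exp(-M^{C}),$$

*where $C\ge1$ depends only on $v$ and $T$.*

*Proof.* Both $F$ and $\tilde F$ are characteristic functions of laws on $[-2,2]$. The constants $a_1,a_2,a_3$ below depend only on $v$ and $T$. Since $M\ge2$, such constants can be absorbed into powers of $M$.

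Take $z_0$ from Lemma 4.1(b), and fix an integer $L$ with
$$\tfrac14(v/12)^2\log L>8C_0 .$$
Put $\delta_0=\kappa M^{-4L}/4$. For $\delta\in[\delta_0/2,\delta_0]$ and $|i|,|j|\le L$, consider the discs

$$D_{ij}=m^im'^j\,\{z:|z-z_0|<\delta\},$$

with centres $z_{ij}=z_0m^im'^j$ and radii at most $\kappa M^{-2L}/4$. The numbers $m^im'^j$ are distinct integer multiples of $(mm')^{-L}$, so the centres are at least $M^{-2L}/6$ apart. The discs are therefore disjoint. They lie in $|z|\le R-1$, where $R=12M^{2L}/v+2$.

The function $F$ has at most $6R$ zeros in $|z|\le R$. A given zero lies within $\theta$ of a given circle $\partial D_{ij}$ only for a set of $\delta$ of length at most $2\theta M^{2L}$. Taking $\theta=M^{-a_1}$ with $a_1$ large, we can choose $\delta$ so that all the circles have distance at least $\theta$ from all zeros of $F$. By Lemma 4.1(c), $|F|\ge\exp(-M^{a_2})$ on these circles.

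Choose an integer $a_3$ such that $k=M^{a_3}$ satisfies $k\ge k_T$, $c_Tk\ge R$ and $2^{-k}<\exp(-M^{a_2})$. Suppose that $\|F-\tilde F\|_T\le k^{-k}$. By Lemma 4.4 and Rouché's theorem, $F$ and $\tilde F$ have equally many zeros in each $D_{ij}$.

Let $N(i,j)$ and $\tilde N(i,j)$ now count the zeros of $\phi$ and $\tilde\phi$ in $D_{ij}$. Since $D_{ij}/m=D_{i-1,j}$ and $D_{ij}/m'=D_{i,j-1}$, relation (4.4) holds for $-L<i,j\le L$. So (4.2) holds for $d=N/|z_{ij}|$ and $\tilde d=\tilde N/|z_{ij}|$, with $d(0,0)\ge v/12$.

Every point of $D_{ij}$ has modulus at most $2|z_{ij}|$. Hence Lemma 4.2 gives $\sum(d^2+\tilde d^2)\le8C_0$. By the choice of $L$, this contradicts Lemma 4.3. Thus $\|F-\tilde F\|_T>k^{-k}\ge\exp(-M^{2a_3})$. ∎

**Proof of Theorem 3.1.** Put $T=\min(1/2,C_1^{-1/2})$, so that $|P^{ft}|\ge1/2$ on $[0,T]$. Let
$$\eta_n=\|\hat\Psi_1-\Psi_1\|_1+\|\hat\Psi_2-\Psi_2\|_1,$$
with both norms taken in $L_2[0,1]$. Then $E\eta_n\le2n^{-1/2}$, and changing one observation changes $\eta_n$ by at most $2/n$. By McDiarmid's inequality, for $n\ge256$ the event $\Omega_n=\{\eta_n<n^{-1/4}\}$ has probability at least $1-\exp(-\sqrt n/16)$.

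On $\Omega_n$ we have $\Gamma_n(m,Q)\le\eta_n<n^{-1/4}$. Hence $\hat m\le m$ and $\Gamma_n(\hat m,\hat Q)<n^{-1/4}$. Form (4.3) with $\phi=Q^{ft}$, $\tilde\phi=\hat Q^{ft}$ and $m'=\hat m$. Since
$$\Psi_1\tilde\phi(\cdot/\hat m)^{\hat m}-\Psi_2\tilde\phi=P^{ft}\,(F-\tilde F),$$
we obtain

$$\|F-\tilde F\|_T\le4n^{-1/4}. \tag{4.7}$$

If $b(\hat m)\ne b(m)$, Proposition 4.5 gives $\exp(-m^C)<4n^{-1/4}$. With $\gamma=1/(2C)$ we have $m^C\le\sqrt{\log n}$, so this is impossible for large $n$. ∎

**Proof of Theorem 3.2.** We keep the preceding notation and work on $\Omega_n$, where $\hat m=m$.

Both error laws are centred. So the principal logarithms of $\phi$ and $\tilde\phi$ are bounded in modulus by $t^2$ on $[0,T]$. Put $\chi=\log\phi-\log\tilde\phi$ and $g(t)=\chi(t)-m\chi(t/m)$. Then $g$ is the difference of logarithms of $F$ and $\tilde F$, each of modulus at most $1/2$. By (4.7), $\|g\|_T=O(n^{-1/4})$.

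As in Belomestny (2003) and MSW, we telescope:

$$\chi(t)=\sum_{l<J}m^lg(t/m^l)+m^J\chi(t/m^J).$$

It follows that
$$\|\chi\|_T\le2m^{3(J-1)/2}\|g\|_T+2m^{-J}.$$
Choose the least $J$ with $m^J\ge n^{1/10}$. This gives $\|\phi-\tilde\phi\|_T=O(n^{-1/10})$, uniformly in $m$.

Let $k=\lfloor\log n/(20\log\log n)\rfloor$, so that $k^k\le n^{1/20}$. For large $n$ we have $R\le c_Tk$, and Lemma 4.4 gives $|\phi-\tilde\phi|\le2^{-k}$ on $[-R,R]$.

Remove from $[-R,R]$ the points within $R^{-2\beta-1}$ of a zero of $\tilde\phi$. By Lemma 4.1(a), they form a set of measure $O(R^{-2\beta})$. On that set we use the trivial bound $|\hat\Psi_X-f^{ft}|\le2$.

At the remaining points, Lemma 4.1(c) gives
$$|\tilde\phi|\ge\exp\big(-C'(\beta+1)R\log R\big)$$
with an absolute constant $C'$. This is at least $2^{-k/4}$ if $c_R$ is small. Projection onto the unit disc does not increase the distance to $f^{ft}(t)$, so at these points

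$$|\hat\Psi_X-f^{ft}|\le2^{k/4}\big(|\hat\Psi_1-\Psi_1|+2^{-k}\big).$$

By Parseval's identity, adding the bias and the contribution of $\Omega_n^c$,

$$E\|\hat f-f\|_{L_2}^2=O\Big(R^{-2\beta}+R\,2^{k/2}\big(n^{-1}+4^{-k}\big)+Re^{-\sqrt n/16}\Big)=O(R^{-2\beta}).\qquad∎$$

In the last two proofs we put $f_0(x)=(2/\pi)(1+x^2)^{-2}$. This density has variance $1$ and an exponentially decaying Fourier transform.

**Proof of Theorem 3.3.** Let $H$ be uniform on $[-a,a]$ with $a=1/(2K)$. Take the errors (4.5), and take the targets (2.2) with $W$ of density $f_0$. The targets lie in $\mathcal F$ for large $C_1$, and the two data distributions coincide.

Keep the targets, but modify each error by replacing its remainder $\rho_K$ with $\rho_K\mathbf 1\{|\rho_K|\le1/2\}$. The new errors are symmetric and bounded by $1$. Their variance is at least $a^2/3\ge v$, so their laws lie in $\mathcal G_v$.

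The first data set involves $n(m+1)$ errors and the second $n(m'+1)$. By (4.6), the total variation distance after the modification is at most

$$2n(m+1)e^{-m^K/4}+2n(m'+1)e^{-m'^K/4}.$$

This is at most $C/n$, because $e^{-m^K/8}\le n^{-2}$ and $(m+1)e^{-m/8}$ is bounded, and likewise for $m'$. ∎

**Proof of Theorem 3.4.** Put $k=\lceil4\log n/\log\log n\rceil$ and $\lambda=2\pi km$. Let $Q_n$ be the law of
$$\tfrac12\big(\zeta_0+k^{-1}(\zeta_1+\dots+\zeta_k)\big),$$
where the $\zeta_i$ are independent and uniform on $[-1,1]$. Then $Q_n\in\mathcal G_v$.

With $s(x)=\sin x/x$, the function $Q_n^{ft}(t)$ contains the factor $s(t/2k)^k$. The function $Q_n^{ft}(t/m)^m$ contains the factor $s(t/2km)^{km}$. Both factors have modulus at most $k^{-k}$ when $|t\pm\lambda|\le1$.

Choose a real, even, non-zero Schwartz function $g$ with $|g|\le f_0$ and with $g^{ft}$ supported in $[-1,1]$. Put $h(x)=\lambda^{-\beta}g(x)\cos(\lambda x)$. Since $h^{ft}$ vanishes near the origin, $f_0+h$ is a density with second moment $1$. Both $f_0$ and $f_0+h$ lie in $\mathcal F$ for large $C_1$, and $\|h\|_{L_2}^2=\lambda^{-2\beta}\|g\|_{L_2}^2/2$.

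Let $u$ be either $h*Q_n$ or $h*AQ_n$. Then $\|u\|_{L_2}=O(k^{-k})$ and $\|xu\|_{L_2}=O(1)$. Carlson's inequality
$$\|u\|_{L_1}^2\le2\pi\|u\|_{L_2}\|xu\|_{L_2}$$
gives $\|u\|_{L_1}=O(k^{-k/2})$. The two data distributions therefore have total variation distance $O(nk^{-k/2})=o(1)$. Le Cam's two-point inequality bounds the maximal risk below by a constant multiple of $\lambda^{-2\beta}$. ∎

## References

ADAMCZEWSKI, B. AND BELL, J.P. (2017). A problem about Mahler functions. *Ann. Sc. Norm. Super. Pisa Cl. Sci.* **17**, 1301–1355.

BELOMESTNY, D. (2003). Rates of convergence for constrained deconvolution problem. arXiv:math/0306237.

BEURLING, A. AND MALLIAVIN, P. (1967). On the closure of characters and the zeros of entire functions. *Acta Math.* **118**, 79–93.

BUTUCEA, C. AND MATIAS, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli* **11**, 309–340.

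CAPITAO-MINICONI, J., GASSIAT, E. AND LEHÉRICY, L. (2024). Deconvolution of repeated measurements corrupted by unknown noise. arXiv:2409.02014.

CARROLL, R.J. AND HALL, P. (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.* **83**, 1184–1186.

COBHAM, A. (1969). On the base-dependence of sets of numbers recognizable by finite automata. *Math. Systems Theory* **3**, 186–192.

DELAIGLE, A., HALL, P. AND MEISTER, A. (2008). On deconvolution with repeated measurements. *Ann. Statist.* **36**, 665–685.

DE SHALIT, E. (2021). Criteria for periodicity and an application to elliptic functions. *Canad. Math. Bull.* **64**, 530–540.

FAN, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19**, 1257–1272.

GARNETT, J.B. (1981). *Bounded Analytic Functions.* Academic Press, New York.

GASSIAT, E., LE CORFF, S. AND LEHÉRICY, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* **50**, 303–323.

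JOHANNES, J. (2009). Deconvolution with unknown error distribution. *Ann. Statist.* **37**, 2301–2323.

LI, T. AND VUONG, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. *J. Multivar. Anal.* **65**, 139–165.

LINTON, O. AND WHANG, Y.-J. (2002). Nonparametric estimation with aggregated data. *Econometric Theory* **18**, 420–468.

MEISTER, A. (2007). Deconvolving compactly supported densities. *Math. Methods Statist.* **16**, 63–76.

MEISTER, A., STADTMÜLLER, U. AND WAGNER, C. (2010). Density deconvolution in a two-level heteroscedastic model with unknown error density. *Electron. J. Stat.* **4**, 36–57.

NASH-WILLIAMS, C.ST.J.A. (1959). Random walk and electric currents in networks. *Proc. Cambridge Philos. Soc.* **55**, 181–194.

NEUMANN, M.H. (1997). On the effect of estimating the error density in nonparametric deconvolution. *J. Nonparametr. Stat.* **7**, 307–330.

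SCHÄFKE, R. AND SINGER, M.F. (2019). Consistent systems of linear differential and difference equations. *J. Eur. Math. Soc.* **21**, 2751–2792.
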